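\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{aplemma}{Lemma}
\renewcommand{\theaplemma}{A\arabic{aplemma}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ASV}{\operatorname{ASV}}
\newcommand{\bw}{\hat{\mathbf w}}

\begin{document}

\title[Squared Cumulants of All Orders in ICA]{The Limits of Using Squared
Cumulants of All Orders in Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Independent components are often estimated by maximizing a weighted sum of
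squared cumulants. Virta, Nordhausen and Oja found the asymptotic variances
when orders three and four are combined. We ask what can be gained from any
finite number of orders, with the best nonnegative weights for the sources at
hand. For gamma sources, skewness alone is optimal. For Laplace sources and
for uniform sources, kurtosis alone is optimal. The main result concerns any
density $f$ with $E\exp(|x|^{1+\delta})<\infty$ for some $\delta>0$ whose
logarithm is not a polynomial. For almost every $b$, the asymptotic variance
for the source with density proportional to $e^{bx}f(x)$ stays away from the
information bound, uniformly in the orders and the weights. Exceptions do
occur: in two explicit families the gap vanishes for a dense set of $b$ of
Hausdorff dimension zero. For two-component normal location mixtures the gap
is always positive.
\end{abstract}

\maketitle

\section{Introduction}

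This paper studies how accurate independent component analysis (ICA) can be
made by combining squared cumulants. In the independent component model one
observes
\[
\mathbf x_i=\boldsymbol\mu+\boldsymbol\Omega\mathbf z_i,\qquad i=1,\dots,n,
\]
where each $\mathbf z_i$ has independent components, called sources, and one
estimates the unmixing matrix $\boldsymbol\Omega^{-1}$.

\emph{Projection pursuit} does this by maximizing a measure of non-normality
over standardized linear combinations of the data. Comon (1994) and Moreau
(2001) showed that squared cumulants of any order $r\ge3$ give valid criteria.
Moreau also extended the \emph{JADE} method of Cardoso and Souloumiac (1993),
which jointly diagonalizes cumulant matrices, to combinations of orders.
Blaschke and Wiskott (2004) gave an algorithm using orders three and four.

The asymptotic variances of several fourth-order estimates are given by
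Miettinen et al.\ (2015). The closest work to ours is that of Virta,
Nordhausen and Oja (2015, 2016), who obtained the variances for convex
combinations of squared skewness and squared excess kurtosis. They compared
weights numerically for gamma, exponential power and normal mixture sources.
The mixture case was studied further by Radoji\v{c}i\'c et al.\ (2021). The
2015 paper ends by pointing to versions of still higher order.

There is reason to hope that higher orders would lead to efficiency. The
variance of deflation-based FastICA is smallest when its nonlinearity is the
score function of the source (Hyv\"arinen, 1997; see also Ollila, 2010). The
minimum is the \emph{information bound} $1/(J-1)$, where $J$ is the Fisher
information of the standardized source. Scores can be approximated in a basis
(Pham and Garat, 1997; Chen and Bickel, 2006), and for light-tailed sources
polynomials suffice.

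We show that this hope typically fails for sums of squared cumulants. The
weights of a valid criterion must be nonnegative. This confines the
nonlinearity to a convex set of polynomials, which for light tails is
controlled by the complex zeros of the moment generating function. Let $V_*$
be the infimum of the asymptotic variance over all finite sets of orders and
all nonnegative weights. We prove the following.
\begin{enumerate}
\item Let $f$ be a density whose moment generating function is entire and has
a zero. For almost every member of the natural exponential family generated by
$f$, $V_*$ equals the information bound only if finitely many orders already
attain it. This in turn requires $\log f$ to be a polynomial
(Theorem~\ref{thm:main}).
\item ``Almost every'' cannot be replaced by ``every''. In the families
generated by the uniform and raised cosine densities, $V_*$ equals the bound
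on a set of parameters that has Hausdorff dimension zero and contains a dense
$G_\delta$ set (Theorem~\ref{thm:exceptions}).
\item For every two-component normal location mixture, $V_*$ exceeds the bound
(Theorem~\ref{thm:mixture}).
\item For gamma, Laplace and uniform sources we find $V_*$ exactly. It is
attained by order three or order four alone (Theorems~\ref{thm:exact}
and~\ref{thm:gamma}).
\end{enumerate}
We know of no earlier lower bounds for these criteria that hold uniformly in
the order and exceed the information bound.

Two of our tools are classical. The link between cumulants and Appell
polynomials is described by Avram and Taqqu (1987), and Appell expansions of
entire functions by Boas and Buck (1958). The fact that high cumulants are
governed by the nearest complex singularities of their generating function is
used in physics, by Flindt et al.\ (2009) to explain their oscillation and by
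Bhalerao et al.\ (2003) to construct estimates from zeros.

Sections~\ref{sec:notation} and~\ref{sec:model} give the notation and the
assumptions. Section~\ref{sec:estimates} derives the asymptotic variances for
arbitrary orders. The lower bound and its exceptions are in
Section~\ref{sec:limits}, and particular distributions are treated in
Section~\ref{sec:comparison}. A discussion follows in
Section~\ref{sec:discussion}, and the Appendix contains the proofs.

\section{Notation}\label{sec:notation}

Let $x$ be a random variable with moments of all orders, and put
$M(t)=Ee^{tx}$. Its cumulants $\kappa_r=\kappa_r(x)$ and its \emph{Appell
polynomials} $A_j$ are defined by the formal power series
\begin{equation}\label{eq:gf}
\frac{M'(t)}{M(t)}=\sum_{j\ge0}\kappa_{j+1}\frac{t^j}{j!},\qquad
\frac{e^{tx}}{M(t)}=\sum_{j\ge0}A_j(x)\frac{t^j}{j!}.
\end{equation}
Thus $A_j$ is monic of degree $j$. For $j\ge1$ we have $A_j'=jA_{j-1}$,
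$EA_j(x)=0$ and $E[xA_j(x)]=\kappa_{j+1}$. It follows that every polynomial
$h$ has the expansion
\begin{equation}\label{eq:expansion}
h=\sum_j E[h^{(j)}(x)]\,A_j/j!.
\end{equation}

Now let $z$ be standardized and non-normal, with density $f$. For $r\ge3$ with
$\kappa_r\ne0$ define
\[
h_r=A_{r-1}/\kappa_r .
\]
Let $\cC$ be the set of finite convex combinations of these polynomials and
$\overline{\cC}$ its closure in $L^2(f)$. Every $h\in\cC$ satisfies
\begin{equation}\label{eq:constraints}
Eh(z)=0,\qquad Eh'(z)=0,\qquad E[zh(z)]=1,
\end{equation}
and we write
\[
V(h)=E(h(z)-z)^2=Eh(z)^2-1.
\]
If $z$ is the standardized version of a variable $x$ with standard deviation
$\sigma$, then $h_r(z)=\sigma A_{r-1}(x)/\kappa_r(x)$, where $A_{r-1}$ now
belongs to $x$. We use this to compute without standardizing.

If $f$ has a version that is absolutely continuous on $\R$, put $\psi=-f'/f$
and $J=E\psi(z)^2$. Otherwise put $J=\infty$. Densities that agree almost
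everywhere are identified. An entire function is of \emph{exponential type} if
it is bounded by $Ce^{\rho|x|}$ on $\C$ for some $C$ and $\rho$. Finally,
$\mathbf x_{st}=\boldsymbol\Sigma^{-1/2}(\mathbf x-\boldsymbol\mu)$ with
$\boldsymbol\Sigma=\operatorname{Cov}(\mathbf x)$, and $\ASV$ denotes the
variance of a limiting normal distribution under $\sqrt n$ scaling.

\section{Independent component model}\label{sec:model}

The matrix $\boldsymbol\Omega\in\R^{p\times p}$ is nonsingular, $p$ is fixed,
and $\mathbf z_1,\dots,\mathbf z_n$ are independent copies of
$\mathbf z=(z_1,\dots,z_p)^T$. The first assumption is in force throughout.

\begin{assumption}\label{as:ind}
The sources $z_1,\dots,z_p$ are independent and standardized, and they have
densities and moments of all orders.
\end{assumption}

The next two concern a single source and are used only where stated. Neither
is affected by a change of location or scale.

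\begin{assumption}\label{as:zero}
$M$ is finite on $\R$, and its extension to $\C$ has a zero.
\end{assumption}

\begin{assumption}\label{as:regular}
There is a $c>0$ such that $|\kappa_r|\ge c^r(r-1)!$ for every $r\ge3$ with
$\kappa_r\neq0$.
\end{assumption}

Assumption~\ref{as:zero} holds for every non-normal source with
$E\exp(|z|^{1+\delta})<\infty$ for some $\delta>0$. Indeed, $M$ is then entire
of finite order. If it had no zeros, it would be the exponential of a
polynomial by Hadamard's theorem, and only normal distributions have such an
$M$ (Marcinkiewicz, 1939). The assumption thus covers bounded sources, finite
normal mixtures and exponential power sources of shape greater than one, apart
from the normal distribution itself. Our main theorem does not require
Assumption~\ref{as:regular}, since its proof shows that this assumption holds
almost everywhere.

\section{Squared cumulants of arbitrary orders}\label{sec:estimates}

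\subsection{The estimates and their asymptotic variances}

Fix $m\ge3$ and weights $\alpha_3,\dots,\alpha_m$. For a standardized variable
$y$ consider the projection index
\[
G(y)=\sum_{r=3}^m\alpha_r\kappa_r(y)^2,
\]
and write $G_k=G(z_k)$. Projection pursuit relies on the fact that mixing
sources cannot increase the index. This determines the signs of the weights.

\begin{lemma}\label{lem:contrast}
The inequality $G(\mathbf u^T\mathbf z)\le\max_kG_k$ holds for all models
satisfying Assumption~\ref{as:ind} and all unit vectors $\mathbf u$ if and
only if $\alpha_3,\dots,\alpha_m\ge0$.
\end{lemma}

From now on the weights are nonnegative.

\begin{definition}\label{def:estimates}
Let $\mathbf W=\mathbf U\boldsymbol\Sigma^{-1/2}$, where the orthogonal matrix
$\mathbf U=(\mathbf u_1,\dots,\mathbf u_p)^T$ is chosen in one of three ways.
\begin{itemize}
\item[(i)] \emph{Deflation-based:} $\mathbf u_k$ maximizes
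$G(\mathbf u^T\mathbf x_{st})$ among unit vectors orthogonal to
$\mathbf u_1,\dots,\mathbf u_{k-1}$.
\item[(ii)] \emph{Symmetric:} $\mathbf U$ maximizes
$\sum_kG(\mathbf u_k^T\mathbf x_{st})$.
\item[(iii)] \emph{All cumulant matrices:} $\mathbf U$ maximizes
\[
\sum_{r=3}^m\alpha_r\sum_{i_3,\dots,i_r}
\|\operatorname{diag}(\mathbf U\mathbf C^{i_3\dots i_r}\mathbf U^T)\|^2,
\]
where entry $(i_1,i_2)$ of $\mathbf C^{i_3\dots i_r}$ is the joint cumulant of
coordinates $i_1,\dots,i_r$ of $\mathbf x_{st}$.
\end{itemize}
The estimate $\hat{\mathbf W}$ is obtained by using the empirical
distribution.
\end{definition}

For $m=4$ these are three of the four estimates of Virta et al.\ (2015). They
are affine equivariant, so we take $\boldsymbol\Omega=\mathbf I_p$. For (i) and
(ii) put
\[
D_k=\sum_r r\alpha_r\kappa_r(z_k)^2,\qquad
\lambda_{rk}=r\alpha_r\kappa_r(z_k)^2/D_k .
\]
For (iii) use $\alpha_r$ in place of $r\alpha_r$. When $D_k>0$, let
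$g_k=\sum_r\lambda_{rk}h_r$ and $V_k=V(g_k)$, both computed for the source
$z_k$. Terms with a factor $D_k=0$ are read as zero.

\begin{theorem}\label{thm:asv}
Assume that at most one $G_k$ is zero, and for estimate (i) that
$G_1>\dots>G_p$. With a suitable choice of the order and signs of the rows,
$\sqrt n(\hat{\mathbf W}-\mathbf I_p)$ is asymptotically normal with mean zero,
and $\ASV(\hat w_{kk})=(\kappa_4(z_k)+2)/4$. For estimate (i),
\[
\ASV(\hat w_{kl})=V_k,\qquad \ASV(\hat w_{lk})=V_k+1,\qquad k<l.
\]
For estimates (ii) and (iii),
\[
\ASV(\hat w_{kl})=\frac{D_k^2V_k+D_l^2(V_l+1)}{(D_k+D_l)^2},\qquad k\ne l.
\]
\end{theorem}

In particular, the equivalence of (ii) and (iii) after reweighting, which
Virta et al.\ (2015) found for $m=4$, persists at all orders.

\subsection{The best weights}

Every $h=\sum_r\lambda_rh_r\in\cC$ arises from some weights, for instance
$\alpha_r=\lambda_r/(r\kappa_r^2)$ in (i) and (ii). For a non-normal source we
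therefore compare
\[
V_*=\inf_{h\in\cC}V(h)\qquad\text{and}\qquad V_0=\frac1{J-1},
\]
with $V_0=0$ if $J=\infty$.

To interpret these, take $p=2$ and let the second source be normal. Then $V_*$
is the infimum of $\ASV(\hat w_{12})$ over all orders and weights, for each of
the three estimates. If $J<\infty$, the information matrix of
$(w_{12},w_{21})$ has rows $(J,1)$ and $(1,1)$, so $V_0$ is the Cram\'er--Rao
bound for $w_{12}$. In a general model $V_*$ enters as follows.

\begin{corollary}\label{cor:pairs}
Under the assumptions of Theorem~\ref{thm:asv}, all three estimates satisfy
\[
\ASV(\hat w_{kl})+\ASV(\hat w_{lk})\ge
\Big(\frac1{2V_*(z_k)+1}+\frac1{2V_*(z_l)+1}\Big)^{-1},\qquad k\ne l,
\]
where $V_*=\infty$ for a normal source. If all sources have the same
non-normal distribution, the infimum of $\ASV(\hat w_{kl})$ over orders and
weights is $V_*/2+1/4$ for estimates (ii) and (iii).
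\end{corollary}

The gap between $V_*$ and $V_0$ is a squared distance to a convex set.

\begin{lemma}\label{lem:distance}
Put $h^\circ(z)=(Jz-\psi(z))/(J-1)$ if $J<\infty$, and $h^\circ(z)=z$ if
$J=\infty$. Then
\[
V(h)=V_0+E(h(z)-h^\circ(z))^2,\qquad h\in\cC.
\]
Hence $V_*=V_0$ if and only if $h^\circ\in\overline{\cC}$.
\end{lemma}

\begin{remark}\label{rem:signs}
Suppose that $J<\infty$, that $M$ is finite near zero and that
$\kappa_r\neq0$ for all $r\ge3$. By \eqref{eq:expansion}, the affine hull of
the $h_r$ consists of all polynomials satisfying \eqref{eq:constraints}. These
constraints prescribe the inner products with $1$, $\psi$ and $z$, and
$h^\circ$ has the prescribed values. As polynomials are dense in $L^2(f)$,
$h^\circ$ lies in the closed affine hull. Any gap is then due to the signs of
the weights alone.
\end{remark}

\section{Limits of the approach}\label{sec:limits}

\subsection{Using one cumulant of high order}

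The degree of $h_r$ grows with $r$, but its variance need not. The next result
shows that high orders keep returning the same few functions.

\begin{theorem}\label{thm:high}
Under Assumption~\ref{as:zero}, suppose that the zeros of $M$ of least modulus
are two simple zeros $t_1$ and $\bar t_1$. Put $\theta=\arg t_1$ and
$\eta(z)=e^{t_1z}/M'(t_1)$. If $r\to\infty$ with $|\cos r\theta|$ bounded away
from zero, then
\[
h_r-\re\eta-\tan(r\theta)\im\eta\to0\qquad\text{in }L^2(f).
\]
If in addition the source is symmetric with characteristic function $\phi$,
and $t_1=i\tau$, then along even orders
\[
V(h_r)\to\frac{1-\phi(2\tau)}{2\phi'(\tau)^2}-1.
\]
\end{theorem}

For the uniform distribution this limit is $\pi^2/6-1$.

\subsection{Using all orders jointly}

The same mechanism restricts all limits of convex combinations.

\begin{theorem}\label{thm:entire}
Let a source satisfy Assumptions~\ref{as:zero} and~\ref{as:regular}. If
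$V_*=V_0$, then $f$ is positive on $\R$ and $\log f$ extends to an entire
function of exponential type.
\end{theorem}

To remove Assumption~\ref{as:regular}, and to sharpen the conclusion, we place
$f$ in its natural exponential family
\[
f_b(x)=e^{bx}f(x)/M(b),\qquad b\in\R.
\]
Write $V_*(b)$ and $V_0(b)$ for the quantities belonging to the standardized
version of $f_b$. The following is our main result.

\begin{theorem}\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:zero}.
\begin{itemize}
\item[(i)] For Lebesgue almost every $b$, we have $V_*(b)=V_0(b)$ if and only
if $V_0(b)$ is attained by a combination of finitely many orders.
\item[(ii)] If $\log f$ is not a polynomial on $\R$, then $V_*(b)>V_0(b)$ for
almost every $b$.
\item[(iii)] If $\log f$ does not extend from $\R$ to an entire function of
exponential type, in particular if $f$ has bounded support, then
$V_*(b)>V_0(b)$ outside a set of Hausdorff dimension zero.
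\end{itemize}
\end{theorem}

The bound can be attained when $\log f$ is a polynomial. For
$f(x)\propto\exp(-x^4)$, the function $h^\circ$ is an odd cubic satisfying
\eqref{eq:constraints}, and so it equals $h_4$.

\subsection{Exceptional sources}

If a cumulant is nonzero but extremely small, then $h_r$ is very large, and
a tiny weight $\lambda_r$ moves $h$ far in its direction. Infinitely many such
orders can cancel the effect of the sign constraints.

\begin{theorem}\label{thm:exceptions}
Let $f$ be the uniform density $1/2$ or the raised cosine density
$\cos^2(\pi x/2)$ on $[-1,1]$. The set $\{b:V_*(b)=V_0(b)\}$ has Hausdorff
dimension zero and contains a dense $G_\delta$ subset of $\R$. For no $b$ is
$V_0(b)$ attained by finitely many orders.
\end{theorem}

In the second family $J<\infty$, so the phenomenon does not depend on infinite
information. The first family consists of truncated exponential distributions,
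for which $V_0=0$. There $V_*(b)=0$ on a dense set, although $V_*(0)=3/7$ by
Theorem~\ref{thm:exact} below.

\section{Comparison with the information bound}\label{sec:comparison}

\subsection{Cluster identification}

In the two-group model of Virta et al.\ (2015, Section 6.1), the informative
source is a standardized version of
\begin{equation}\label{eq:mixture}
q\,\mathcal N(0,1)+(1-q)\,\mathcal N(\mu,1),\qquad 0<q<1,\quad\mu\neq0.
\end{equation}
Passing from $f$ to $f_b$ changes only $q$ and the location, so
Theorem~\ref{thm:main} gives a gap for almost every $q$. In this family there
are no exceptions.

\begin{theorem}\label{thm:mixture}
For every mixture \eqref{eq:mixture}, $V_*>V_0$.
\end{theorem}

For $q=1/2$, Theorem~\ref{thm:high} also shows that $V(h_r)$ tends to
$(1+4/\mu^2)\cosh(\pi^2/\mu^2)-1$ along even orders.

\subsection{Exact optima in IC models}

The other sources compared by Virta et al.\ (2015) are gamma and exponential
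power distributions. We solve the problem for the whole gamma family, for the
exponential power distribution of shape one (Laplace), and for its limit of
infinite shape (uniform).

\begin{theorem}\label{thm:exact}
For the following sources, $V$ has a unique minimizer in $\cC$.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lccc}
\hline
Source & Minimizer & $V_*$ & $V_0$\\
\hline
Gamma, shape $a>0$ & $h_3$ & $(a+1)/2$ & $\max(a-2,0)/2$\\
Laplace & $h_4$ & $6$ & $1$\\
Uniform & $h_4$ & $3/7$ & $0$\\
\hline
\end{tabular}
\end{center}
For a gamma source and $h=\sum_r\lambda_rh_r\in\cC$ we have, more precisely,
\[
V(h)\ge\frac{a+1}2\Big(\sum_r(r-2)\lambda_r\Big)^2 .
\]
\end{theorem}

By Corollary~\ref{cor:pairs}, no choice of orders and weights in estimates (ii)
and (iii) improves on classical JADE when all sources are Laplace, or when all
are uniform. With unequal sources the weights also change the ratios $D_k/D_l$,
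which might offset an increase in the $V_k$. For gamma sources this never
happens.

\begin{theorem}\label{thm:gamma}
Let the sources be standardized gamma variables with shapes $a_1,\dots,a_p$.
For estimates (ii) and (iii), all orders, all nonnegative weights that are not
all zero, and all $k\neq l$,
\[
\ASV(\hat w_{kl})+\ASV(\hat w_{lk})\ge
\frac{a_l^2(a_k+2)+a_k^2(a_l+2)}{(a_k+a_l)^2}.
\]
For estimate (i) with $a_1<\dots<a_p$, the lower bound is $\min(a_k,a_l)+2$.
In each case equality holds if and only if $\alpha_r=0$ for all $r\ge4$.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Virta et al.\ (2015) observed numerically that third cumulants alone often
perform best. For gamma sources this holds at all shapes and against all higher
orders. For other sources higher orders can help, for example when the third
and fourth cumulants vanish. Theorem~\ref{thm:main} shows that for light tails
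they nevertheless leave a gap almost everywhere, unless the log-density is a
polynomial. By Lemma~\ref{lem:contrast} and Remark~\ref{rem:signs}, the
obstacle is the sign condition that makes the index valid in every model.

Our results compare asymptotic variances, with the orders and weights fixed as
$n\to\infty$. They do not cover orders that grow with $n$, or the compound
cumulant estimate of Virta et al.\ (2015). Apart from the cases in
Theorems~\ref{thm:exact} and~\ref{thm:gamma}, we prove that a gap exists but do
not find its size. The construction in Theorem~\ref{thm:exceptions} shows that
the exceptional set is needed and is not a practical method. We do not know
whether Theorem~\ref{thm:main} extends to all sources with exponential tails.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:contrast}]
By independence and the Cauchy--Schwarz inequality, for $r\ge3$,
\[
\kappa_r(\mathbf u^T\mathbf z)^2=\Big(\sum_ju_j^r\kappa_r(z_j)\Big)^2
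\le\sum_ju_j^{2r-2}\kappa_r(z_j)^2\le\sum_ju_j^4\kappa_r(z_j)^2 .
\]
As in Virta et al.\ (2015), nonnegative weights therefore give
\begin{equation}\label{eq:contrast}
G(\mathbf u^T\mathbf z)\le\sum_ju_j^4G_j\le\max_jG_j.
\end{equation}

Conversely, let $\alpha_s<0$. By adding a small polynomial on $[-1,1]$ to the
normal density, we can prescribe the first $m$ moments freely near their normal
values. So there is a source with $\kappa_s\ne0$ whose other cumulants of
orders $3,\dots,m$ vanish. Two independent copies satisfy
$G((z_1+z_2)/\sqrt2)=2^{2-s}G_1>G_1=G_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asv}]
The population criterion in (iii) equals $\sum_jG_j\sum_ku_{kj}^4$. By
\eqref{eq:contrast} the criterion in (ii) is at most this quantity. Since at
most one $G_j$ is zero, both attain their maximum $\sum_jG_j$ exactly at the
signed permutation matrices. In (i), \eqref{eq:contrast} shows that the
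successive maximizers are the signed basis vectors
$\pm\mathbf e_1,\pm\mathbf e_2,\dots$. The sample criteria are polynomials in
$\mathbf U$ whose coefficients converge almost surely. Compactness gives
$\hat{\mathbf W}\to_P\mathbf I_p$ after the rows are ordered and signed.

Let $\hat K_r$ be the empirical cumulant tensor of order $r$ of the
$\mathbf z_i$, viewed as a multilinear form. Let $\bw_k^T$ be the rows of
$\hat{\mathbf W}$, and put
\[
T_{kl}=\sum_rr\alpha_r\hat K_r(\bw_k,\dots,\bw_k)\,
\hat K_r(\bw_k,\dots,\bw_k,\bw_l).
\]
Differentiating along a rotation of rows $k$ and $l$ gives $T_{kl}=0$ for $k<l$
in (i), and $T_{kl}=T_{lk}$ in (ii).

For any bivariate distribution with all moments, the joint cumulant of $j$
copies of $x$ and one copy of $y$ is the coefficient of $t^j/j!$ in
$E[ye^{tx}]/Ee^{tx}$, that is, $E[A_j(x)y]$. Apply this to the empirical
distribution of $(z_k,z_l)$, $k\ne l$. The coefficients of the empirical Appell
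polynomials converge, and $n^{-1}\sum_iz_{ik}^jz_{il}=O_P(n^{-1/2})$ for each
$j\ge0$. Hence, with $A_{r-1,k}$ the Appell polynomial of $z_k$,
\[
\hat K_r(\mathbf e_k,\dots,\mathbf e_k,\mathbf e_l)
=\frac1n\sum_iA_{r-1,k}(z_{ik})z_{il}+o_P(n^{-1/2}).
\]
Put $\epsilon_n=n^{-1/2}+\|\hat{\mathbf W}-\mathbf I_p\|$. The population
tensor is diagonal and $r\ge3$, so multilinearity gives
\[
\hat K_r(\bw_k,\dots,\bw_k,\bw_l)
=\hat K_r(\mathbf e_k,\dots,\mathbf e_k,\mathbf e_l)
+\kappa_r(z_k)\hat w_{lk}+o_P(\epsilon_n).
\]
With $\xi_{kl}=n^{-1}\sum_ig_k(z_{ik})z_{il}$ we obtain
\begin{equation}\label{eq:T}
T_{kl}=D_k(\hat w_{lk}+\xi_{kl})+o_P(\epsilon_n).
\end{equation}

In (iii), the sum over $i_3,\dots,i_r$ may be taken in any orthonormal basis.
The stationarity condition is then $T_{kl}=T_{lk}$ with
\[
T_{kl}=\sum_r\alpha_r\sum_{i_3,\dots,i_r}
\hat K_r(\bw_k,\bw_k,\bw_{i_3},\dots,\bw_{i_r})\,
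\hat K_r(\bw_k,\bw_l,\bw_{i_3},\dots,\bw_{i_r}).
\]
The second factor is $O_P(\epsilon_n)$, and the first is $o_P(1)$ unless
$i_3=\dots=i_r=k$. So \eqref{eq:T} holds again, with the $D_k$ and $g_k$
defined for (iii).

Let $\hat{\mathbf S}=(\hat s_{kl})$ be the sample covariance matrix. The
constraint $\hat{\mathbf W}\hat{\mathbf S}\hat{\mathbf W}^T=\mathbf I_p$ gives
$\hat w_{kk}-1=-(\hat s_{kk}-1)/2+o_P(\epsilon_n)$ and
$\hat w_{kl}+\hat w_{lk}=-\hat s_{kl}+o_P(\epsilon_n)$. Solving the equations,
we find, up to $o_P(\epsilon_n)$,
\begin{align*}
\hat w_{kl}&=\xi_{kl}-\hat s_{kl},\qquad \hat w_{lk}=-\xi_{kl}
&&\text{in (i), }k<l,\\
\hat w_{kl}&=\frac{D_k(\xi_{kl}-\hat s_{kl})-D_l\xi_{lk}}{D_k+D_l}
&&\text{in (ii) and (iii).}
\end{align*}
It follows that $\epsilon_n=O_P(n^{-1/2})$. By \eqref{eq:constraints}, the
variables $(g_k(z_k)-z_k)z_l$ and $g_l(z_l)z_k$ are centered and uncorrelated,
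with variances $V_k$ and $V_l+1$. The central limit theorem completes the
proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
By Theorem~\ref{thm:asv},
\begin{equation}\label{eq:pair}
\ASV(\hat w_{kl})+\ASV(\hat w_{lk})=s^2(2V_k+1)+(1-s)^2(2V_l+1),
\end{equation}
where $s=D_k/(D_k+D_l)$ in (ii) and (iii), and $s=1$ in (i) for $k<l$. Bound
$V_k$ and $V_l$ by their infima and minimize over $s$. For identically
distributed sources, $D_k=D_l$ and $\ASV(\hat w_{kl})=V_k/2+1/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:distance}]
For $J=\infty$ this is the definition of $V$. For $J<\infty$, integration by
parts gives $E[\psi P]=EP'$ for every polynomial $P$. In particular
$E[z\psi]=1$, so $J\ge1$, with equality only for the normal density. By
\eqref{eq:constraints}, $E[hh^\circ]=J/(J-1)=E[(h^\circ)^2]$ for every
$h\in\cC$. Thus $E(h-h^\circ)^2=Eh^2-J/(J-1)=V(h)-V_0$.
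\end{proof}

The next lemma is used in most of the remaining proofs. It does not require
standardization.

\begin{aplemma}\label{lem:residues}
Let $M$ be entire with no zeros on $|t|=\rho$. Let $t_j$ be its distinct zeros
in $|t|<\rho$, with multiplicities $\nu_j$. Uniformly in $r\ge3$ and $x\in\C$,
\begin{align*}
\frac{\kappa_r}{(r-1)!}&=-\sum_j\nu_jt_j^{-r}+O(\rho^{-r}),\\
\frac{A_{r-1}(x)}{(r-1)!}&=-\sum_j\operatorname*{Res}_{t=t_j}
\frac{e^{tx}}{t^rM(t)}+O(\rho^{-r}e^{\rho|x|}).
\end{align*}
The residue at $t_j$ is a linear combination of the functions $x^ae^{t_jx}$,
$0\le a<\nu_j$. For a simple zero it equals $t_j^{-r}e^{t_jx}/M'(t_j)$.
\end{aplemma}

\begin{proof}
Integrate $t^{-r}M'(t)/M(t)$ and $t^{-r}e^{tx}/M(t)$ over $|t|=\rho$. By
\eqref{eq:gf}, the left sides are the residues at the origin. The integrals are
bounded by the stated error terms.
\end{proof}

The zeros of $M$ are not real and occur in conjugate pairs. If those of least
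modulus form one pair $Re^{\pm i\theta}$ of multiplicity $\nu$, then
\begin{equation}\label{eq:cos}
\kappa_r=-2\nu(r-1)!\,R^{-r}\big(\cos r\theta+O(e^{-\epsilon r})\big)
\quad\text{for some }\epsilon>0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Apply Lemma~\ref{lem:residues} with $\rho$ slightly larger than $|t_1|$. Since
$e^{\rho|z|}\in L^2(f)$,
\[
h_r=\frac{\re(e^{-ir\theta}\eta)+o(1)}{\cos r\theta+o(1)},
\]
with the error in the numerator measured in $L^2(f)$. This gives the first
claim. If $t_1=i\tau$ and the source is symmetric, then $\tan r\theta=0$ for
even $r$ and $\re\eta(z)=-\sin(\tau z)/\phi'(\tau)$. Finally,
$E\sin^2(\tau z)=(1-\phi(2\tau))/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entire}]
We first describe the closure of $\cC$.

\begin{aplemma}\label{lem:closure}
Under Assumptions~\ref{as:zero} and~\ref{as:regular}, every element of
$\overline{\cC}$ has a version $h$ that is entire of exponential type. This
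version satisfies \eqref{eq:constraints} and, for every $r\ge3$,
\begin{equation}\label{eq:signs}
0\le\frac{\kappa_r\,Eh^{(r-1)}(z)}{(r-1)!}\le1,\qquad
Eh^{(r-1)}(z)=0\ \text{ if }\kappa_r=0 .
\end{equation}
\end{aplemma}

To prove the lemma, choose $\rho>1/c$ such that $M$ has no zeros on $|t|=\rho$.
Let $\mathcal E$ be the finite-dimensional space spanned by the functions
$x^ae^{t_jx}$ of Lemma~\ref{lem:residues}. By that lemma and
Assumption~\ref{as:regular}, each $h_r$ is the sum of an element of
$\mathcal E$ and an entire function bounded by $Ce^{\rho|x|}$, with $C$
independent of $r$. The same is then true of every element of $\cC$.

Take a sequence in $\cC$ that converges in $L^2(f)$. Since
$e^{\rho|x|}\in L^2(f)$, its parts in $\mathcal E$ are bounded in $L^2(f)$. A
nonzero entire function cannot vanish on a real set of positive measure, so the
$L^2(f)$ norm is a norm on $\mathcal E$. These parts therefore have bounded
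coefficients. As $|t_j|<\rho$, the whole sequence is bounded on $\C$ by
$C'e^{\rho|x|}$.

By Montel's theorem, a subsequence converges locally uniformly to an entire
function $h$ with the same bound, and $h$ is a version of the $L^2$ limit.
Cauchy's estimates and dominated convergence show that the expectation of each
derivative converges as well. Conditions \eqref{eq:constraints} hold on $\cC$.
So does \eqref{eq:signs}, because by \eqref{eq:expansion} its middle term is
the weight $\lambda_r$. These conditions pass to the limit, which proves the
lemma.

Now let $V_*=V_0$, so that $h^\circ\in\overline{\cC}$. If $J=\infty$, the entire
version of $h^\circ$ is the identity function, which violates $Eh'(z)=0$. Hence
$J<\infty$, and $\psi$ agrees almost everywhere on $\{f>0\}$ with an entire
function $\tilde\psi$ of exponential type. Since $f'=0$ almost everywhere on
$\{f=0\}$, we have $f'=-\tilde\psi f$ almost everywhere on $\R$. Thus
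$f(x)=f(0)\exp(-\int_0^x\tilde\psi)$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: Assumption~\ref{as:regular} holds outside a set of dimension
zero.} The moment generating function of $f_b$ is $M_b(t)=M(b+t)/M(b)$. Let
$t_1,t_2,\dots$ be the distinct zeros of $M$ in the upper half-plane, of which
there are finitely or countably many. The corresponding zeros of $M_b$ are
$t_j-b$, and each $\theta_j(b)=\arg(t_j-b)$ is a diffeomorphism from $\R$ onto
$(0,\pi)$.

Let $\Theta$ be the set of $\theta\in(0,\pi)$ with
$|\cos r\theta|<e^{-\sqrt r}$ for infinitely many $r$. For a given $r$, this
inequality holds on $r$ intervals of length at most $\pi e^{-\sqrt r}$. Since
$\sum_rre^{-s\sqrt r}<\infty$ for every $s>0$, the set $\Theta$ has Hausdorff
dimension zero.

Let $B_0$ consist of all $b$ such that some $\theta_j(b)$ lies in $\Theta$, or
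such that $|t_j-b|=|t_k-b|$ for some $j\ne k$. Each pair $j\neq k$ contributes
at most one $b$, so $B_0$ has dimension zero. For $b\notin B_0$, formula
\eqref{eq:cos} applies to $f_b$ with an angle outside $\Theta$. It gives
$|\kappa_r|\ge(r-1)!\,R^{-r}e^{-\sqrt r}$ for all large $r$. Hence $f_b$
satisfies Assumption~\ref{as:regular}. As $\log f_b$ and $\log f$ differ by an
affine function, part (iii) follows from Theorem~\ref{thm:entire}.

\emph{Step 2: polynomial scores.} Let $B=\{b\notin B_0:V_*(b)=V_0(b)\}$, and
suppose that $B$ is not empty. By Theorem~\ref{thm:entire}, $\psi=-f'/f$ is
entire of exponential type. The score of $f_b$ is $\psi-b$.

If $\psi$ is a polynomial and $b\in B$, then the function $h^\circ$ belonging
to $f_b$ is a polynomial satisfying \eqref{eq:constraints} and
\eqref{eq:signs}. By \eqref{eq:expansion} it is a finite sum
$\sum_r\lambda_rh_r$ with $\lambda_r\ge0$ and
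$\sum_r\lambda_r=E[zh^\circ(z)]=1$. So $h^\circ\in\cC$, and the bound is
attained.

\emph{Step 3: if $\psi$ is not a polynomial, then $B$ is a null set.} Write
$\kappa_r(b)$ for the cumulants of $f_b$. Applied to $h^\circ$, the first
inequality in \eqref{eq:signs} gives
\begin{equation}\label{eq:signb}
\kappa_{k+1}(b)\int\psi^{(k)}(x)e^{bx}f(x)\,dx\le0,\qquad k\ge2,\quad b\in B.
\end{equation}
We show that, along a subsequence, the sign of the integral settles down while
that of the cumulant keeps changing.

Since $\psi$ has exponential type, there is a $\tau>0$ such that
$d_k=|\psi^{(k)}(0)|\tau^{-k}\to0$. Infinitely many $d_k$ are positive, so there
are infinitely many $k$ with $d_k=\max_{j\ge k}d_j>0$. For these $k$, Taylor's
formula shows that $\chi_k=\psi^{(k)}/|\psi^{(k)}(0)|$ satisfies
\[
|\chi_k(0)|=1,\qquad|\chi_k(x)|\le e^{\tau|x|},\quad x\in\C.
\]
By Montel's theorem, along some infinite set $\mathcal K$ of such $k$, the
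functions $\chi_k$ converge locally uniformly to an entire function
$\chi\not\equiv0$. The set $\mathcal K$ does not depend on $b$. By dominated
convergence,
\[
\int\chi_k(x)e^{bx}f(x)\,dx\to\Lambda(b):=\int\chi(x)e^{bx}f(x)\,dx,
\qquad k\in\mathcal K.
\]
The function $\Lambda$ is entire. It is not identically zero, by uniqueness of
the Fourier transform, so it has at most countably many zeros.

Let $b\in B$ with $\Lambda(b)\ne0$. By \eqref{eq:signb},
$\kappa_{k+1}(b)\Lambda(b)\le0$ for all large $k\in\mathcal K$. By
\eqref{eq:cos}, some $\theta_j(b)$ then belongs to one of the two Borel sets
\[
\Theta_\pm=\Big\{\theta\in(0,\pi):
\liminf_{k\in\mathcal K}\ \big(\pm\cos((k+1)\theta)\big)\ge0\Big\}.
\]
These sets are null. Indeed, the integral of $\pm\cos((k+1)\theta)$ over
$\Theta_\pm$ tends to zero by the Riemann--Lebesgue lemma. The integral of its
negative part tends to zero along $\mathcal K$ by dominated convergence. So the
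integral of $|\cos((k+1)\theta)|$ tends to zero along $\mathcal K$. But the
integral of $\cos^2((k+1)\theta)$ is no larger, and it tends to half the
measure of $\Theta_\pm$.

As each $\theta_j$ is a diffeomorphism, $B$ is null. Together with Steps 1
and 2, this proves the ``only if'' part of (i). The ``if'' part follows from
Lemma~\ref{lem:distance}.

\emph{Step 4: attainment requires a polynomial log-density.} If $V_0(b)$ is
attained for some $b$, then $h^\circ\in\cC$ by Lemma~\ref{lem:distance}. The
identity function violates \eqref{eq:constraints}, so $J<\infty$ and the score
agrees with a polynomial. The last step in the proof of
Theorem~\ref{thm:entire} shows that $\log f$ is a polynomial on $\R$. With (i),
this proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exceptions}]
The claims on dimension and attainment follow from Theorem~\ref{thm:main}(iii)
and Step 4 above. It remains to construct the dense $G_\delta$ set.

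The two moment generating functions are
\[
M(t)=\frac{\sinh t}{t}\qquad\text{and}\qquad
M(t)=\frac{\pi^2\sinh t}{t(t^2+\pi^2)}.
\]
Their zeros are simple and equal $i\pi k$, $|k|\ge k_0$, with $k_0=1$ and
$k_0=2$ respectively. Let $x$ have density $f_b$ and standard deviation
$\sigma$. For $k\ge k_0$ write
\[
s_k=i\pi k-b=\rho_ke^{i\theta_k},\qquad
\eta_k(x)=\frac{e^{s_kx}}{M_b'(s_k)},\qquad F=\re\eta_{k_0}.
\]
The $\rho_k$ are strictly increasing, $E\eta_k(x)=0$ and $E[x\eta_k(x)]=1$. Put
\[
a_r=-\frac{A_{r-1}}{2(r-1)!},\qquad c_r=-\frac{\kappa_r}{2(r-1)!},
\]
so that $h_r=\sigma a_r/c_r$ as a function of $x$. For each fixed $K\ge k_0$,
the two formulas of Lemma~\ref{lem:residues} give
\begin{equation}\label{eq:ar}
a_r-c_rF=\sum_{k=k_0}^K\re\big(s_k^{-r}(\eta_k-F)\big)+o(\rho_K^{-r})
\qquad\text{in }L^2(f_b).
\end{equation}

\emph{Step 1: very small cumulants with prescribed phases.} Let $\Gamma_K$ be
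the unit circle for $K>k_0$, and let $\Gamma_{k_0}=\{i,-i\}$. We claim that for
all $b$ in a dense $G_\delta$ set, all $K\ge k_0$ and all $\omega\in\Gamma_K$,
there is a sequence of orders $r\to\infty$ along which
\begin{equation}\label{eq:phases}
c_r>0,\qquad c_r\rho_K^r\to0,\qquad e^{-ir\theta_K}\to\omega.
\end{equation}
For an open arc $U$ meeting $\Gamma_K$ and an integer $N\ge3$, let
\[
O(K,U,N)=\{b:\ 0<c_r\rho_K^r<1/N\text{ and }e^{-ir\theta_K}\in U
\text{ for some }r\ge N\}.
\]
These sets are open, and countably many arcs suffice. By Baire's theorem we
only need to show that each set is dense.

Use $\theta=\theta_{k_0}$ as the parameter in place of $b$, and fix a value
$\theta^*$. Near $\theta^*$ one contour serves for all parameters in
Lemma~\ref{lem:residues}, so $c_r\rho_{k_0}^r=\cos r\theta+o(1)$ uniformly.
Also, $c_r$ is real analytic in $\theta$. Hence, for each fixed integer $j\ge0$
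and all large $r$, it changes sign at a point $\theta_{r,j}$ with
\[
r\theta_{r,j}=\pi\big(\lfloor r\theta^*/\pi\rfloor+j+\tfrac12\big)+o(1).
\]
In particular $\theta_{r,j}\to\theta^*$. Arbitrarily near $\theta_{r,j}$ there
are points with $0<c_r\rho_K^r<1/N$. So it suffices to show, for a dense set of
$\theta^*$ and all large $r$, that $e^{-ir\theta_K}\in U$ at one of finitely
many points $\theta_{r,0},\dots,\theta_{r,j_0}$.

For $K=k_0$ this holds with $j_0=1$, because one of the two phases is close to
$i$ and the other to $-i$. For $K>k_0$, put $v=k_0/K<1$. Then
$\cot\theta_K=v\cot\theta$, so $\theta_K=\Phi(\theta)$ with
\[
\Phi'(\theta)=\frac{v}{\sin^2\theta+v^2\cos^2\theta}.
\]
This derivative is continuous and is constant on no interval. It is therefore
irrational for a dense set of $\theta^*$. By the mean value theorem,
\[
r\Phi(\theta_{r,j})-r\Phi(\theta_{r,0})\to\pi j\,\Phi'(\theta^*).
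\]
For irrational $\Phi'(\theta^*)$ these limits are dense modulo $2\pi$. Choose
$j_0$ so that those with $j\le j_0$ meet every arc of half the length of $U$.
Then, for all large $r$, one of the phases lies in $U$. This proves the claim.

\emph{Step 2: $\overline{\cC}$ contains many lines.} Fix $b$ as in Step 1. Let
$\mathcal R$ be the set of $g\in L^2(f_b)$ such that $y+tg\in\overline{\cC}$ for
all $y\in\overline{\cC}$ and $t\ge0$. It is a closed convex cone. Define the
real linear spaces
\[
L_K=\Big\{\sum_{k=k_0}^K\re\big(\gamma_k(\eta_k-F)\big):\gamma_k\in\C\Big\},
\qquad L_{k_0-1}=\{0\}.
\]
We show by induction that $L_K\subset\mathcal R$.

Suppose that $L_{K-1}\subset\mathcal R$. Take $\omega\in\Gamma_K$ and a sequence
as in \eqref{eq:phases}, and put $\epsilon_r=c_r\rho_K^r$. By \eqref{eq:ar},
subtracting an element of $L_{K-1}$ from $h_r$ gives
\[
y_r=\sigma F+\frac{\sigma}{\epsilon_r}
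\Big(\re\big(e^{-ir\theta_K}(\eta_K-F)\big)+o(1)\Big)\in\overline{\cC}.
\]
For $y\in\overline{\cC}$ and $t\ge0$, the point
$(1-t\epsilon_r)y+t\epsilon_ry_r$ lies in $\overline{\cC}$ for large $r$. It
converges to $y+t\sigma\re(\omega(\eta_K-F))$. Hence
$\re(\omega(\eta_K-F))\in\mathcal R$.

For $K>k_0$ every unit $\omega$ is available, so $L_K\subset\mathcal R$. For
$K=k_0$ we have $\eta_K-F=i\im\eta_K$, and $\omega=\pm i$ suffice. This
completes the induction.

\emph{Step 3: these lines reach $h^\circ$.} Let $S$ be the real span of all
$\re\eta_k$ and $\im\eta_k$. Since $E[x\eta_k(x)]=1$, the union of the $L_K$ is
$\{g\in S:E[xg(x)]=0\}$. As $\mathcal R$ is closed, it contains
$\{g\in\overline S:E[xg(x)]=0\}$.

Let $g\in L^2(f_b)$ be orthogonal to $S$. Then
$\int_{-1}^1g(x)f(x)e^{i\pi kx}\,dx=0$ for $|k|\ge k_0$, so $gf$ is a
trigonometric polynomial of degree less than $k_0$. In the uniform case, $g$ is
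therefore constant. In the raised cosine case, $\int(gf)^2/f<\infty$ forces
this polynomial to vanish at $\pm1$. It is then a combination of $1+\cos\pi x$
and $\sin\pi x$. So $g$ is a combination of $1$ and the score
$\pi\tan(\pi x/2)-b$ of $f_b$, which is square integrable.

Take any $h\in\cC$. By \eqref{eq:constraints}, $h^\circ-h$ is orthogonal to $1$
and to $x$. In the raised cosine case it is also orthogonal to the score. Hence
$h^\circ-h\in\overline S$, and so $h^\circ-h\in\mathcal R$. Thus
$h^\circ\in\overline{\cC}$, and Lemma~\ref{lem:distance} gives
$V_*(b)=V_0(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mixture}]
We may take $\mu>0$. Let $x$ have the distribution \eqref{eq:mixture}, with
density $f$ and score $\psi$. Each $f^{(k)}/f$ grows at most polynomially. So
$Eh^{(k)}(x)=(-1)^kE[h(x)f^{(k)}(x)/f(x)]$ for polynomials and for $h^\circ$,
and the right side is continuous on $L^2(f)$. If $V_*=V_0$, the inequalities in
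\eqref{eq:signs} therefore pass from $\cC$ to $h^\circ$. Since
$\kappa_rE\psi^{(r-1)}$ is unchanged by standardization, we would have
\begin{equation}\label{eq:bounded}
|\kappa_r\,E\psi^{(r-1)}(x)|\le(J-1)(r-1)!,\qquad r\ge3.
\end{equation}
We show that this is false.

The zeros of $M(t)=e^{t^2/2}(q+(1-q)e^{\mu t})$ of least modulus are the simple
zeros $Re^{\pm i\theta}=(\log(q/(1-q))\pm i\pi)/\mu$. If $\theta=\pi/2$, then
$|\cos r\theta|=1$ for even $r$. Otherwise
$|\cos r\theta|+|\cos(r+2)\theta|\ge|\sin2\theta|>0$. By \eqref{eq:cos} there is
thus a $\delta>0$ such that, of any two consecutive large even orders, at least
one satisfies
\begin{equation}\label{eq:large}
|\kappa_r|\ge\delta(r-1)!\,R^{-r}.
\end{equation}

Next, $\psi(x)=x-\mu/(1+e^{-\mu(x-c)})$ for a real constant $c$. The derivative
of $1/(1+e^{-\mu y})$ is a logistic density, with characteristic function
$(\pi t/\mu)/\sinh(\pi t/\mu)$. For odd $k\ge3$, Fourier inversion gives
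\[
|E\psi^{(k)}(x)|=\Big|\int_0^\infty w_k(t)
\big(q\cos(ct)+(1-q)\cos((\mu-c)t)\big)\,dt\Big|,
\]
where $w_k(t)=t^ke^{-t^2/2}/\sinh(\pi t/\mu)$. Put $W_k=\int_0^\infty w_k$.
Restricting the integral to $[T,T+1]$ for arbitrary $T$ shows that
$W_k^{1/k}\to\infty$.

We have
\[
(\log w_k)''(t)=-\frac k{t^2}-1+\frac{(\pi/\mu)^2}{\sinh^2(\pi t/\mu)}\le-1.
\]
The mode $m_k$ of $w_k$ solves $k/t-t=(\pi/\mu)\coth(\pi t/\mu)$, so
$m_k=\sqrt k-\pi/(2\mu)+o(1)$. Moreover $(\log w_k)''(m_k+y)\to-2$ locally
uniformly in $y$. By dominated convergence, the density $w_k(m_k+y)/W_k$ tends
in $L^1$ to that of $\mathcal N(0,1/2)$. Therefore
$|E\psi^{(k)}(x)|=W_k|Q(m_k)+o(1)|$, where
\[
Q(t)=qe^{-c^2/4}\cos(ct)+(1-q)e^{-(\mu-c)^2/4}\cos((\mu-c)t).
\]
The function $Q$ is almost periodic and $Q(0)>0$, so $Q(t)>3Q(0)/4$ for
arbitrarily large $t$. It is also Lipschitz, while $m_k\to\infty$ and
$m_{k+2}-m_k\to0$. Hence there are infinitely many pairs of consecutive odd $k$
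on both of which $|E\psi^{(k)}(x)|\ge W_kQ(0)/2$.

In each such pair far enough out, one of the orders $r=k+1$ satisfies
\eqref{eq:large}. Since $W_{r-1}R^{-r}\to\infty$, this contradicts
\eqref{eq:bounded}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Suppose that $E[h_sh_r]>Eh_s^2$ for every available order $r\ne s$. Then
$E[h_sh]>Eh_s^2$ for all $h\in\cC\setminus\{h_s\}$. By the Cauchy--Schwarz
inequality, $h_s$ is the unique minimizer. We check this condition in each
case.

\emph{Gamma.} For the standardized source, $K=\log M$ satisfies
$K'(t)=t/(1-t/\sqrt a)$, and $\kappa_r=(r-1)!\,a^{1-r/2}$. As $A_2(z)=z^2-1$,
\[
\sum_jE[A_2A_j]\frac{t^j}{j!}=\frac{M''(t)}{M(t)}-1=K''(t)+K'(t)^2-1.
\]
For $j\ge2$ this gives $E[A_2A_j]=j!\,a^{-j/2}(j+1+(j-1)a)$. Dividing by
$\kappa_3\kappa_{j+1}=2\,j!\,a^{-j/2}$, we get
\[
E[(h_3-z)(h_r-z)]=E[h_3h_r]-1=(r-2)\frac{a+1}2.
\]
This is strictly increasing in $r$, and $V(h_3)=(a+1)/2$. The Cauchy--Schwarz
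inequality for $h_3-z$ and $h-z$ gives the refined bound.

\emph{Laplace.} For the density $e^{-|x|}/2$ we have $\sigma^2=2$,
$Ex^{2j}=(2j)!$ and $1/M(t)=1-t^2$. So $A_j(x)=x^j-j(j-1)x^{j-2}$. The odd
cumulants vanish, and $\kappa_r=2(r-1)!$ for even $r$. For odd $j\ge3$,
\begin{align*}
E[A_3A_j]&=(j+3)!-6(j+1)!-j(j-1)\big((j+1)!-6(j-1)!\big)\\
&=6\,j!\,(j^2+2j-1).
\end{align*}
Hence $E[h_4h_r]=(r^2-2)/2$ for even $r\ge4$. This is strictly increasing, and
$V(h_4)=6$.

\emph{Uniform.} On $[0,1]$ the $A_j$ are the Bernoulli polynomials, and only
even orders are available. The functions $e_j(x)=-\sqrt2\sin(2\pi jx)$ are
orthonormal. The Fourier series of the Bernoulli polynomials, together with
$Ez^2=E[zh_r]=1$, give
\[
z=\zeta(2)^{-1/2}\sum_{j\ge1}\frac{e_j}j,\qquad
h_r=\frac{\zeta(2)^{1/2}}{\zeta(r)}\sum_{j\ge1}\frac{e_j}{j^{r-1}},
\]
where $\zeta$ is the Riemann zeta function. Thus
$E[h_4h_r]=\zeta(2)\zeta(r+2)/(\zeta(4)\zeta(r))$. This is strictly increasing
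because $\log\zeta$ is strictly convex on $(1,\infty)$. At $r=4$ it equals
$10/7$.

Finally, $J=a/(a-2)$ for a gamma source with $a>2$, and $J=2$ for the Laplace
source. In the remaining cases $J=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gamma}]
Let $a=a_k\le a_l=a'$. By \eqref{eq:pair} and Theorem~\ref{thm:exact},
\[
\ASV(\hat w_{kl})+\ASV(\hat w_{lk})\ge P(s):=s^2(a+2)+(1-s)^2(a'+2).
\]
All cumulants of order at least three are nonzero. So equality holds exactly
when $\alpha_r=0$ for all $r\ge4$.

For estimate (i), $G_k$ is strictly decreasing in the shape, so
Theorem~\ref{thm:asv} applies with $s=1$.

For estimates (ii) and (iii), we have
$\kappa_r(z_k)^2/\kappa_r(z_l)^2=(a'/a)^{r-2}\ge a'/a$. Hence $D_k/D_l\ge a'/a$,
and
\[
s\ge\frac{a'}{a+a'}\ge\frac{a'+2}{a+a'+4}.
\]
The last quantity is the minimizer of the convex quadratic $P$. Therefore
$P(s)\ge P(a'/(a+a'))$, which is the stated bound. Skewness alone gives
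$s=a'/(a+a')$ and attains it.
\end{proof}

\end{document}
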